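\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nat}{\mathbb{N}_0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\begin{document}

\title[Feedback from Signed Mixtures of Static Policies]{On the Number of Static Base Policies Needed for Feedback Control of Queues by the Dual Approximate Linear Program}
\author{Claude}
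\date{Autonomous unpublished manuscript}

\begin{abstract}
The dual approximate linear program (ALP) for mixture policies optimizes over the nonnegative measures in the affine hull of the occupation measures of $d$ base policies. Since weights may be negative, its solution can use feedback even when every base policy ignores the state. We determine how good this feedback can be, under the best choice of such base policies, in two queueing models. For $N$ queues sharing one server, the least relative error of the ALP in heavy traffic is $1/\ln(1+d^{1/N}/N)$ up to absolute constants, for all $N\ge2$ and $d\ge1$. Thus a small error $\varepsilon$ takes $N^Ne^{\Theta(N/\varepsilon)}$ base policies. It also takes weights that are doubly exponential in $N/\varepsilon$. For a single queue with controlled service rate, the ALP is far more effective. At excess service cost $\varepsilon$, the least mean queue length is of order $d\,\varepsilon^{-1/d}$ for $d\le\ln(1/\varepsilon)$, so logarithmically many base policies attain the order of the best feedback policy. For this model we also determine the joint dependence on $d$ and the radius of the policy class.
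\end{abstract}

\maketitle

\section{Introduction}

Approximate linear programming replaces the linear program of a large Markov decision process (MDP) by one with few variables. In the version studied by Banijamali \textit{et al.} \cite{BAGV} and Badiei Khuzani \textit{et al.} \cite{BVRX}, the variables are weights on the occupation measures of $d$ base policies. The weights sum to one and lie in a ball of radius $R$. They may be negative, provided that the combined measure is nonnegative. The primal-dual method of \cite{BVRX} is analyzed against the optimal value of this program. That analysis leaves open how close the value is to the optimal cost of the MDP.

The experiment in \cite{BVRX} suggests a concrete form of this question. It controls a queue using base policies that are \emph{static}: they draw their actions without looking at the state. A convex combination of static policies is again static. A signed combination of their occupation measures, however, generally belongs to a feedback policy. Static policies are also convenient features, since their occupation measures are known in closed form. We therefore ask:
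\begin{quote}
\emph{How many static base policies, and how large a radius, does the ALP need in order to compete with the best feedback policy?}
\end{quote}

\subsection{Main Contributions}
We answer this question for the queue of \cite{BVRX}, with its buffer limit removed, and for the basic scheduling problem with several queues.
\begin{itemize}
\item For $N$ queues sharing a server, we show that the least relative error with $d$ static base policies is $\Theta\big(1/\ln(1+d^{1/N}/N)\big)$ in heavy traffic. The upper bound holds at every load. For two queues the error decays only like $1/\ln d$. For $N$ queues, $2^N$ base policies improve on a single one by at most a constant factor.
\item In the same model, we show that the least radius giving a small relative error $\varepsilon$ is $\exp\exp(\Theta(N/\varepsilon))$, even when $d$ is unrestricted.
\item For a single queue, we determine the optimal trade-off between queue length and service cost up to constants, simultaneously in $d$ and $R$. The base policies and weights that attain it are explicit.
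\end{itemize}

\subsection{Connections to Prior Works}
De Farias and Van Roy \cite{dFVR} bound the error of the primal ALP by the best approximation of the value function, and Veatch \cite{Veatch} treats the average-cost case, with applications to queues. For the dual ALP, Abbasi-Yadkori \textit{et al.} \cite{ABM} compete with the best member of the feature class. The work closest to ours is \cite{BAGV}. It proves that negative weights improve on the best base policy when the base measures overlap, and it observes such improvements in queues. We know of no earlier matching bounds on the approximation error of the dual ALP in terms of $d$ or $R$.

The trade-off between delay and service cost for unrestricted policies goes back to Berry and Gallager \cite{BG}. The logarithmic law for piecewise linear costs is found in Neely \cite{Neely} and, for birth--death queues, in Vineeth and Mukherji \cite{VM}. This law and the elementary $1/\varepsilon$ law for one static policy are the two endpoints of our single-queue theorem. Signed sums of product forms have been used to evaluate a given chain, in the compensation method \cite{AWZ} and in the work of Chen \textit{et al.} \cite{CBG}. Here we optimize over all sums of a given length.

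Several tools in our proofs are classical. The rate $1/\ln d$ occurs in univariate polynomial approximation with the weight $e^{-|x|}$ \cite{FGR}; our problem has many variables and freely chosen exponents. To handle these we use Matsaev's inequality for triangular operators \cite{GK}, a relative of Kahan's inequality \cite{Kahan}. We also use a queueing decomposition of Fuhrmann--Cooper type \cite{FC}, Minkowski--Hlawka averaging over lattices (see \cite{Loeliger}), and the Chebyshev approximation of monomials \cite{NR,SV}.

\subsection{Paper Outline}
Section \ref{sec:prelim} defines the ALP and the two models. Section \ref{sec:main} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:end} discusses their scope. Three analytic lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\textit{Notations and Definitions}. We write $\nat=\{0,1,\dots\}$, $x\vee y=\max\{x,y\}$, and $x\wedge y=\min\{x,y\}$. For a nonnegative vector, $|x|=\sum_jx_j$. The coordinate vectors are $e_j$, and $\one$ is their sum. For an operator on a Hilbert space, $\re A=(A+A^*)/2$, $\|A\|$ is the operator norm, and $\|A\|_{S_p}$ is the $\ell^p$ norm of the singular values. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Constants are absolute under (A.1) below. Under (A.2) they depend only on $\lambda$, $\mathcal A$ and $g$.

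\subsection{The Dual ALP with Static Base Policies}
As in the queueing experiment of \cite{BVRX}, costs are long-run averages.

\begin{definition}\textsc{(Static Policy)}
A policy is static if its action distribution $(\pi_a)_{a\in\mathcal A}$ does not depend on the state. It is stable if its chain has a stationary distribution $\mu$. Its occupation measure is then $\psi_a(s)=\pi_a\mu(s)$.
\end{definition}

\begin{definition}\textsc{(Feasible Signed Mixture)}
A feasible $(d,R)$-mixture is a measure $\xi=\sum_i\theta_i\psi^i$, formed from at most $d$ occupation measures of stable static policies, such that
\begin{equation}\label{eq:alp}
\xi\ge0,\qquad \sum_i\theta_i=1,\qquad \|\theta\|_1\le R.
\end{equation}
We write $d=\infty$ or $R=\infty$ when any finite value is allowed.
\end{definition}

The ALP of \cite{BVRX} minimizes $\sum_{s,a}c_a(s)\xi_a(s)$ subject to \eqref{eq:alp}. That paper permits any norm on $\theta$. We use the $\ell^1$ norm because it cannot be reduced by repeating a base policy. The balance equations are linear, so the marginal $\mu(s)=\sum_a\xi_a(s)$ of a feasible mixture is stationary for the policy $\pi_a(s)=\xi_a(s)/\mu(s)$.

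\subsection{Assumptions}
We consider two alternative models.
\begin{itemize}
\item[(\textbf{A.1})] \textsc{(Parallel Queues Sharing a Server)} The state space is $\nat^N$ with $N\ge2$, the actions are $1,\dots,N$, and the load is $\rho\in(0,1)$. One event occurs in each epoch. With probability $\rho/(1+\rho)$, a job joins a uniformly chosen queue. Otherwise, the queue named by the action loses a job, if it has one. The cost is $|s|$.

\item[(\textbf{A.2})] \textsc{(Single Queue with Controlled Service Rate)} The state space is $\nat$, and $\mathcal A\subset(0,1-\lambda]$ is finite. Under action $a$, the state increases by one with probability $\lambda$ and, if positive, decreases by one with probability $a$. There are consecutive actions $a_-<\lambda<a_+$. The service cost $g(a)$ is convex and strictly increasing.
\end{itemize}
Scaling $\lambda$ and $\mathcal A$ by a common factor does not change stationary measures. Hence (A.2) covers the data $\lambda=0.5$, $\mathcal A=\{0.2,0.4,0.6,0.8\}$, $g(a)=60a^3$ of \cite{BVRX}.

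\section{Approximation Error of the Dual ALP}\label{sec:main}

\subsection{Parallel Queues}
Under (A.1), put
\[
n\df N-1,\qquad \eta\df(1-\rho)/\rho.
\]
Every policy that serves a nonempty queue whenever possible is optimal, with cost $1/\eta$. We therefore define the relative error
\[
\err(\xi)\df\eta\sum_s|s|\mu(s)-1,
\]
and let $\mathcal E_\rho(d,R)$ be its infimum over all feasible $(d,R)$-mixtures. The infimum includes the choice of base policies, which may depend on $\rho$. The best single static policy is uniform and has error $N-1$.

\begin{proposition}\textsc{(Lower Bounds)}\label{prop:lower}
Suppose \textup{(A.1)} holds.
\begin{itemize}
\item[(i)] For every $d\ge1$ and $p\in\{2,4,8,\dots\}$,
\[
\liminf_{\rho\to1}\mathcal E_\rho(d,\infty)\ge cN\,(p^n+de^{-p})^{-1/n}.
\]
\item[(ii)] For every $R\ge1$,
\[
\liminf_{\rho\to1}\mathcal E_\rho(\infty,R)\ge\frac{cN}{\ln(3+N^{-1}\ln R)}.
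\]
\end{itemize}
\end{proposition}

\begin{proposition}\textsc{(A Construction for All Loads)}\label{prop:upper}
Suppose \textup{(A.1)} holds. For every $\Omega\ge1$ there are $d$ and $R$ with
\[
d\le(C\Omega)^Ne^{C\Omega},\qquad \ln R\le N^3e^{C\Omega},
\]
such that $\mathcal E_\rho(d,R)\le N/\Omega$ for all $\rho\in(0,1)$. The same weights serve for every $\rho$.
\end{proposition}

These propositions yield our main theorem.

\begin{theorem}\textsc{(Optimal Error with $d$ Static Base Policies)}\label{thm:main}
Suppose \textup{(A.1)} holds. There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $d\ge1$,
\[
\frac{c}{\ln(1+d^{1/N}/N)}\le\liminf_{\rho\to1}\mathcal E_\rho(d,\infty)\le\sup_{0<\rho<1}\mathcal E_\rho(d,\infty)\le\frac{C}{\ln(1+d^{1/N}/N)}.
\]
\end{theorem}

In particular, a factor-two approximation at all loads takes $(\Theta(N))^N$ base policies. For $\varepsilon$ below an absolute constant, the least $d$ and the least $R$ that give error $\varepsilon$ at all loads satisfy
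\[
d=N^Ne^{\Theta(N/\varepsilon)},\qquad \ln\ln R=\Theta(N/\varepsilon).
\]
The statement about $R$ follows from Propositions \ref{prop:lower}(ii) and \ref{prop:upper}.

\subsection{A Single Queue}
Under (A.2), let $g^*$ be the value at $\lambda$ of the affine function that agrees with $g$ at $a_-$ and $a_+$. This is the infimum of the average service cost over stable policies. Let $\mathsf Q(\varepsilon;d,R)$ be the infimum of the mean queue length over feasible $(d,R)$-mixtures whose average service cost is at most $g^*+\varepsilon$.

\begin{theorem}\textsc{(Trade-off between Queue Length and Service Cost)}\label{thm:single}
Suppose \textup{(A.2)} holds. There is $\varepsilon_0\in(0,1/e]$ such that, for all $0<\varepsilon\le\varepsilon_0$, $d\ge1$ and $2\le R\le\infty$,
\[
\mathsf Q(\varepsilon;d,R)\asymp k\,\varepsilon^{-1/k}\Big(1\vee\frac{k}{\ln R}\Big),
\qquad k\df d\wedge\lfloor\ln(1/\varepsilon)\rfloor.
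\]
The same holds with the root mean square queue length in place of the mean.
\end{theorem}

Two base policies thus reduce the queue from order $1/\varepsilon$ to order $1/\sqrt\varepsilon$. The order $\ln(1/\varepsilon)$, which is optimal among all policies, is attained exactly when both $d$ and $\ln R$ are at least of order $\ln(1/\varepsilon)$. With a fixed radius, the best order is $\ln^2(1/\varepsilon)$. For the cost $s^2+Vg(a)$, which has the form used in \cite{BVRX}, and for fixed $d$, the best ALP value is $Vg^*+\Theta(V^{2/(d+2)})$ as $V\to\infty$.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Static Policies and Wasted Service}
Assume (A.1). A static policy $\pi$ is stable if and only if every $\pi_j>\rho/N$. Equivalently,
\[
\pi_j=\frac\rho N(1+\eta\delta_j),\qquad \delta\in\mathcal D\df\{\delta\in(0,\infty)^N:|\delta|=N\}.
\]
Detailed balance gives its stationary distribution,
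\begin{equation}\label{eq:product}
\mu^\delta(s)=\prod_{j=1}^N\eta\delta_j(1+\eta\delta_j)^{-s_j-1},
\qquad \eta\sum_s|s|\mu^\delta(s)=\sum_j\frac1{\delta_j}.
\end{equation}
Use the same formula to extend $\mu^\delta$ to $\Z^N$. For each static policy, and hence for every signed mixture,
\begin{equation}\label{eq:balance}
\xi_j(s)=\frac\rho N\,\mu(s-e_j),\qquad s\in\nat^N.
\end{equation}
Sums and norms in $s$ are always taken over $\nat^N$.

\begin{lemma}\textsc{(Flat Measures Have Large Error)}\label{lem:flat}
Fix $N$ and $\Omega>0$. For all sufficiently small $\eta$, every feasible mixture with $\max_j\|\xi_j\|_\infty\le\Omega^n\eta^N$ has $\err(\xi)\ge cN/\Omega$.
\end{lemma}

\begin{proof}
Let $w(s)=\sum_{j:s_j=0}\xi_j(s)\ge0$ be the mass assigned to serving an empty queue. By \eqref{eq:balance},
\[
\mu(s)=w(s)+\frac\rho N\sum_{j:s_j\ge1}\mu(s-e_j).
\]
Summing gives $\sum_sw(s)=1-\rho=\rho\eta$. Let $Y$ have law $w/(1-\rho)$. Multiplying the identity by $|s|$ and summing gives $\sum_s|s|\mu(s)=1/\eta+\E|Y|$. Thus $\err(\xi)=\eta\,\E|Y|$.

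Set $t=n/(16e\Omega\eta)$. For small $\eta$ we have $t\ge n$ and $\rho\ge1/2$. The number of pairs $(j,s)$ with $s_j=0$ and $|s|\le t$ is $N\binom{\lfloor t\rfloor+n}{n}\le N(2et/n)^n$. Hence
\[
\Prob(|Y|\le t)\le2N(2e\Omega\eta t/n)^n=2N8^{-n}\le\tfrac12,
\]
and $\err(\xi)\ge\eta t/2$.
\end{proof}

To bound $\|\xi_j\|_\infty$, define the commuting operators
\[
(T_jf)(s)=f(s+e_j),\qquad T_0=T_1\cdots T_N,\qquad A_j=\frac{I-T_j}\eta\quad(1\le j\le N).
\]
Each $T_j$ is a contraction on $\ell^1$ and on $\ell^2$, and
\begin{equation}\label{eq:eigen}
A_j\mu^\delta=\frac{\delta_j}{1+\eta\delta_j}\,\mu^\delta.
\end{equation}
For $v\in\real^N$ put $A(v)=\sum_jv_jA_j$. For $J\subseteq[n]\df\{1,\dots,n\}$ put $A_J=\prod_{j\in J}A_j$. Polarization gives
\begin{equation}\label{eq:polar}
A_J=\frac1{|J|!}\,\E\Big[\Big(\prod_{j\in J}v_j\Big)A(v)^{|J|}\Big],
\end{equation}
where $v$ has independent uniform signs on $J$ and vanishes elsewhere. Finally, every $F\in\ell^1$ satisfies
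\begin{equation}\label{eq:sobolev}
\|F\|_\infty\le\|(I-T_0)(I-T_1)\cdots(I-T_n)F\|_1.
\end{equation}
Indeed, by telescoping, $F(s)$ is the sum of the function on the right over the distinct points $s+t_0\one+\sum_{j\le n}t_je_j$, where $t_0,\dots,t_n\in\nat$.

\subsection{Proof of Proposition \ref{prop:lower}(i)}
We use the following form of Matsaev's inequality. The appendix includes its short classical proof.

\begin{lemma}\textsc{(Operators with Real Spectrum)}\label{lem:matsaev}
If $A$ has real spectrum and acts on a Hilbert space of dimension at most $d$, then $\|A\|_{S_p}\le3p\,d^{1/p}\|\re A\|$ for $p\in\{2,4,8,\dots\}$.
\end{lemma}

Let $V\subset\ell^2$ be the complex span of the stationary distributions of the base policies. It has dimension at most $d$, contains every $\xi_j$, and is invariant under the shifts. In this subsection, operators and adjoints are taken on $V$. Constants in $O(\cdot)$ depend only on $N$ and $d$.

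\emph{Step 1: the real parts are bounded.} Since $T_j$ is a contraction, $\re A_j\succeq0$. By \eqref{eq:eigen}, $\|\re A_j\|\le\tr A_j\le dN$. Lemma \ref{lem:matsaev} then gives $\|A_j\|=O(1)$, uniformly in the base policies. Equation \eqref{eq:eigen} also gives $\sum_jA_j(I-\eta A_j)^{-1}=NI$. Consequently,
\[
\sum_jA_j=NI+O(\eta),\qquad T_0=(1-N\eta)I+O(\eta^2).
\]
For $\eta$ small in terms of $N$ and $d$, it follows that
\begin{equation}\label{eq:small}
\|I-T_0\|\le2N\eta,\qquad \|T_0^{-1}\|\le e^{2N\eta},\qquad \|\re A(v)\|\le2N\quad(\|v\|_\infty\le1).
\end{equation}
The last bound uses $\pm\re A(v)\preceq\sum_j\re A_j$.

\emph{Step 2: a subspace of slowly varying functions.} Put $M=6epN$. Each $A(v)$ has real spectrum. By Lemma \ref{lem:matsaev}, if $\|v\|_\infty\le1$, at most $de^{-p}$ of its singular values exceed $M$. Thus $\|A(v)f\|_2\le M\|f\|_2$ on a subspace $E_v$ of codimension at most $de^{-p}$. Define
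\[
V_0=\{f\in V:\ A(v)^lf\in E_v\text{ for all }v\in\{0,\pm1\}^n\times\{0\}\text{ and }0\le l<n\}.
\]
Its codimension is at most $n3^nde^{-p}\le6^nde^{-p}$. By \eqref{eq:polar},
\[
\|A_Jf\|_2\le\frac{M^{|J|}}{|J|!}\|f\|_2,\qquad f\in V_0,\ J\subseteq[n].
\]
Apply \eqref{eq:sobolev} to $F=f\bar f$, and expand using
\[
(I-T_j)(fh)=(I-T_j)f\cdot h+T_jf\cdot(I-T_j)h.
\]
The Cauchy--Schwarz inequality and \eqref{eq:small} give, for $f\in V_0$,
\begin{align}
\|f\|_\infty^2&\le4N\eta^N\sum_{J\subseteq[n]}\|A_Jf\|_2\,\|A_{[n]\setminus J}f\|_2\notag\\
&\le4N\eta^N\frac{M^n}{n!}\sum_{l=0}^n\binom nl^2\|f\|_2^2\le(Cp)^n\eta^N\|f\|_2^2.\label{eq:V0}
\end{align}

\emph{Step 3: the remaining dimensions.} For a subspace $W\subseteq V$ with orthonormal basis $(f_l)$, let
\[
K_W(s)=\sum_l|f_l(s)|^2=\max\{|f(s)|^2:f\in W,\ \|f\|_2\le1\}.
\]
Then $K_V=K_{V_0}+K_{V_0^\perp}$ and $\sum_sK_{V_0^\perp}(s)\le6^nde^{-p}$. Since the shifts are contractions of $V$, the function $K_V$ is nonincreasing in each coordinate. Let $t=\lfloor1/\eta\rfloor$. Averaging over $\{0,\dots,t\}^N$ and using \eqref{eq:V0}, we obtain
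\[
K_V(t\one)\le\big((Cp)^n+6^nde^{-p}\big)\eta^N.
\]
Moreover $f(0)=(T_0^{-t}f)(t\one)$, so $K_V(0)\le e^{4N}K_V(t\one)$. For every $f\in V$,
\[
\|f\|_\infty^2\le K_V(0)\|f\|_2^2\le K_V(0)\|f\|_\infty\|f\|_1.
\]
Feasibility gives $\|\xi_j\|_1\le1$, and therefore $\|\xi_j\|_\infty\le C^n(p^n+de^{-p})\eta^N$. Lemma \ref{lem:flat} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:lower}(ii)}
We now work in $\ell^1$. Let $f=\xi_j$ for some $j$. Then $\|f\|_1\le1$, and $f$ is a combination of distributions $\mu^\delta$ whose coefficients have $\ell^1$ norm at most $R$. Put $H=3+N^{-1}\ln R$ and $L=\ln H>1$. Fix $v$ with $\|v\|_\infty\le1$, and consider the entire function $\Phi(\zeta)=e^{-\zeta A(v)}f$. By \eqref{eq:eigen},
\begin{equation}\label{eq:complex}
\|\Phi(x+\ii y)\|_1\le Re^{N|x|}.
\end{equation}
For real $x$, write
\[
\Phi(x)=\exp\Big(-\sum_l(|x|+xv_l)A_l\Big)e^{|x|A(\one)}f.
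\]
The first factor is a contraction, because $e^{-tA_l}=e^{-t/\eta}e^{tT_l/\eta}$ is one for $t\ge0$. The eigenvalue of $A(\one)$ on each $\mu^\delta$ lies in $[N-\eta N^2,N]$. Hence, for $\eta$ small in terms of $N$ and $R$,
\begin{equation}\label{eq:realaxis}
\|\Phi(x)\|_1\le e^{N|x|}(1+R\eta N^2|x|)\le2e^{N|x|},\qquad |x|\le H.
\end{equation}

For $\zeta=x+\ii y$ in the upper half disc of radius $H$, define the harmonic function
\[
U(\zeta)=\frac2\pi\im\Big(\zeta\log\frac{\ii e^3H}\zeta\Big)
=\frac2\pi\Big[y\Big(3+\ln\frac H{|\zeta|}\Big)+x\Big(\frac\pi2-\arg\zeta\Big)\Big].
\]
On the diameter, $U=|x|$. Since $x(\pi/2-\arg\zeta)\ge\pi|x|/2-y$, on the arc we have $U\ge|x|+y\ge H$. By \eqref{eq:complex} and \eqref{eq:realaxis}, the subharmonic function $\ln\|\Phi\|_1$ is at most $\ln2+2NU$ on the boundary, and hence inside. The same argument applies to the lower half disc.

For $|\zeta|=1/L$ we have $U\le\frac2{\pi L}(3+L+\ln L+\pi/2)\le4$. Cauchy's estimate gives $\|A(v)^nf\|_1\le2e^{8N}n!\,L^n$, and \eqref{eq:polar} gives $\|A_{[n]}f\|_1\le2e^{8N}L^n$. The eigenvalue of $I-T_0$ on $\mu^\delta$ is $N\eta+O(\eta^2)$, uniformly in $\delta$. Thus \eqref{eq:sobolev} yields
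\[
\|f\|_\infty\le\eta^n\big(N\eta\|A_{[n]}f\|_1+O(\eta^2)\big)\le(CL)^n\eta^N
\]
for small $\eta$, where the constant in $O(\cdot)$ depends only on $N$ and $R$. Now apply Lemma \ref{lem:flat}. \qed

\subsection{Proof of Proposition \ref{prop:upper}}
We reduce the problem to finding a nonnegative sum of exponentials. We first build one with complex exponents, and then replace them by real ones. Two lemmas, proved in the appendix, are needed.

\begin{lemma}\textsc{(A Band-Limited Density)}\label{lem:bump}
For every $n\ge1$ there is a probability density $G$ on $\real^n$ with $\int\|y\|_\infty G(y)\,dy\le C$ whose Fourier transform vanishes for $\|\omega\|_1>16n$.
\end{lemma}

Let $\mathcal D_0=\{\delta\in\mathcal D:\min_j\delta_j\ge1/4\}$. This simplex has vertices $v^j=\frac14\one+\frac{3N}4e_j$. Put $\mathsf e(x)=\sum_je^{-v^j\cdot x}$.

\begin{lemma}\textsc{(Extrapolation to Complex Exponents)}\label{lem:extra}
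Let $B\ge1$ and $0<\tau\le1/3$. There is an integer $m\le Ne^{CB}\ln(N/\tau)$ with the following property. For each $\omega\in\real^N$ with $\sum_j\omega_j=0$ and $\|\omega\|_1\le2NB$, there are at most $m^2$ points $\delta^l\in\mathcal D_0$ and complex numbers $\gamma_l$ with $|\gamma_l|\le m^{4m}$, such that
\[
\Big|e^{-(\one+\ii\omega)\cdot x}-\sum_l\gamma_le^{-\delta^l\cdot x}\Big|\le\tau\,\mathsf e(x),\qquad x\in\real_+^N.
\]
\end{lemma}

\emph{Step 1: removing the load.} Suppose that
\begin{equation}\label{eq:density}
f(x)=\sum_i\theta_i\prod_j\delta^i_je^{-\delta^i_jx_j},\qquad \delta^i\in\mathcal D,
\end{equation}
is a probability density on $\real_+^N$. Then $\sum_i\theta_i=1$. For any $\rho$, form the mixture $\xi$ with these weights and parameters. Given $s$ and $a$, let $X_j$ be independent unit-rate gamma variables with shapes $s_j+1-\mathbb I\{j=a\}$, where shape zero means $X_j=0$. Equations \eqref{eq:product} and \eqref{eq:balance} give
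\[
\xi_a(s)=\frac\rho N\eta^N\,\E f(\eta X)\ge0,\qquad \err(\xi)=\int|x|f(x)\,dx-1.
\]
It therefore suffices to construct a density \eqref{eq:density} with $\int|x|f\le1+CN/\Omega$ and with the stated bounds on $d$ and $R$. The constant in the error is then removed by rescaling $\Omega$.

\emph{Step 2: coordinates.} For $y\in\real^n$ put $y_N=0$ and
\[
\nu(y)=\sum_{j=1}^N\big(y_j-\min_{l\le N}y_l\big).
\]
This function is positively homogeneous and subadditive, and $\|y\|_\infty\le\nu(y)\le2N\|y\|_\infty$. The substitution $y_j=x_j-x_N$, $t=\min_jx_j$ maps $\real_+^N$ onto $\real^n\times\real_+$. It preserves volume and gives $|x|=Nt+\nu(y)$. In particular, $\int e^{-\nu}=N$. Since $\nu\le N$ on $[0,1]^n$, comparison with an integral gives
\begin{equation}\label{eq:latticesum}
\sum_{k\in\Z^n}e^{-\nu(y+k)/2}\le e^{N/2}\int e^{-\nu/2}\le C^N,\qquad y\in\real^n.
\end{equation}

\emph{Step 3: periodization.} Let $G_\Omega(y)=\Omega^nG(\Omega y)$. For an absolute $C_1\ge1$ we have $\int\nu G_\Omega\le r\df C_1N/\Omega$. Set $W=\nu e^{-\nu}$ and $Z_0=\int e^{-\nu}G_\Omega$. Jensen's inequality and the negative correlation of $\nu$ and $e^{-\nu}$ give
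\begin{equation}\label{eq:Z}
Z_0\ge e^{-C_1N},\qquad \int WG_\Omega\le rZ_0.
\end{equation}
For a positive integer $q$, choose $b$ uniformly in $\{1,\dots,q\}^n$ and put
\[
\Gamma=\{k\in\Z^n:b\cdot k\equiv0\bmod q\},\qquad P(y)=\sum_{k\in\Gamma}G_\Omega(y-k).
\]
For $k\ne0$ we have $\Prob(k\in\Gamma)=\gcd(k_1,\dots,k_n,q)/q\le\|k\|_\infty/q$. Also,
\[
\|k\|_\infty W(y+k)\le C(1+\|y\|_\infty)e^{-\nu(y+k)/2}.
\]
By \eqref{eq:latticesum}, some $b$ therefore satisfies $\int WP\le\int WG_\Omega+C^N/q$. Take $q=\lceil C_2^N\Omega\rceil$ with $C_2$ a large absolute constant, and let $Z=\int e^{-\nu}P$. Then $Z_0\le Z<\infty$, and \eqref{eq:Z} gives $\int WP\le2rZ$. Consequently,
\[
f_0(x)=\frac NZ\,e^{-|x|}P(x_1-x_N,\dots,x_n-x_N)
\]
is a probability density on $\real_+^N$ with $\int|x|f_0=1+Z^{-1}\int WP\le1+2r$.

The Fourier coefficients of the $\Gamma$-periodic function $P$ have modulus at most one and vanish for $\|\omega\|_1>16n\Omega$. We may thus identify $P$ with a nonnegative trigonometric polynomial. As $\Gamma$ has index at most $q$, the frequencies lie in at most $q$ cosets of $2\pi\Z^n$. By comparison of volumes, each coset has at most
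\[
\frac{(2n(16\Omega+\pi))^n}{n!\,(2\pi)^n}\le(C\Omega)^n
\]
points in that $\ell^1$ ball. It follows that
\[
f_0(x)=\sum_\omega c_\omega e^{-(\one+\ii\omega)\cdot x},\qquad \sum_\omega|c_\omega|\le(C\Omega)^N.
\]
The sum has at most $(C\Omega)^N$ terms. Each $\omega\in\real^N$ in it has zero sum and satisfies $\|\omega\|_1\le32N\Omega$.

\emph{Step 4: real exponents.} Apply Lemma \ref{lem:extra} to each term, with $B=16\Omega$ and $\tau=(C_3\Omega)^{-2N}$. Take the real part of the resulting sum and add $\tau'\mathsf e$, where $\tau'=\tau\sum_\omega|c_\omega|$. This gives a real exponential sum $f_1$, with exponents in $\mathcal D_0$, such that
\[
0\le f_0\le f_1\le f_0+2\tau'\mathsf e.
\]
Since $\int|x|\mathsf e\le4N^24^N$, a large absolute $C_3$ ensures $2\tau'\int|x|\mathsf e\le1/\Omega$. As $\int f_1\ge1$, the density $f=f_1/\int f_1$ has the form \eqref{eq:density} and satisfies $\int|x|f\le1+2r+1/\Omega$.

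Here $m\le N^2e^{C\Omega}$, so $f$ has at most $(C\Omega)^Nm^2+N\le(C\Omega)^Ne^{C\Omega}$ terms. Finally, $\prod_j\delta_j\ge4^{-N}$ on $\mathcal D_0$, so
\[
\ln\|\theta\|_1\le CN\Omega+Cm\ln m\le N^3e^{C\Omega}.
\]
This proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Let $\Lambda=N\ln(1+d^{1/N}/N)$, so that $\Lambda>2/3$ and $d^{1/N}=N(e^{\Lambda/N}-1)$. The inequalities $xe^{x/2}\le e^x-1\le xe^x$ give
\[
\Lambda^Ne^{\Lambda/2}\le d\le\Lambda^Ne^\Lambda.
\]
Choose a power of two $p\in[3\Lambda,6\Lambda)$. Then $de^{-p}\le\Lambda^n$, and Proposition \ref{prop:lower}(i) gives the lower bound $cN/\Lambda$.

For the upper bound, let $C$ be the constant of Proposition \ref{prop:upper} and set $\Omega=\Lambda/(2C)$. If $\Omega\ge1$, that proposition uses at most $d$ base policies and gives error at most $2CN/\Lambda$. Otherwise, the uniform static policy has error $N-1\le2CN/\Lambda$. \qed

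\subsection{Proof of Theorem \ref{thm:single}}
A stable static policy with mean action $\bar a$ has stationary distribution $(1-z)z^s$, where $z=\lambda/\bar a\in(0,1)$. By linearity, every mixture satisfies
\begin{equation}\label{eq:flow}
\lambda\mu(s)=\sum_aa\,\xi_a(s+1),\qquad s\ge0.
\end{equation}
Its mean action is therefore $\lambda+\sum_aa\,\xi_a(0)$. Let $\beta>0$ be the slope of $g$ between $a_-$ and $a_+$. For a feasible mixture, convexity gives
\begin{equation}\label{eq:excess}
\sum_{s,a}g(a)\xi_a(s)-g^*\ge\beta\sum_aa\,\xi_a(0),
\end{equation}
with equality if only $a_-$ and $a_+$ are used. Put $x=\varepsilon^{1/k}\le1/e$. We bound the mean from below and the root mean square from above.

\emph{Lower bound.} By \eqref{eq:excess} and \eqref{eq:flow}, $\mu(0)\le C\varepsilon$ and $0\le\mu(s)\le b^s\mu(0)$, where $b=\lambda/\min\mathcal A$. Let $z_1,\dots,z_{d'}$, with $d'\le d$, be the distinct ratios of the base policies. At these nodes, Newton's interpolation formula gives
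\[
z^s=\sum_{j<d'}h_{s,j}\prod_{i\le j}(z-z_i),\qquad 0\le h_{s,j}\le\binom sj.
\]
Here $h_{s,j}$ is a divided difference of order $j$ of $z^s$ on $[0,1]$. Applying the linear functional $z^t\mapsto\mu(t)$ gives $\mu(s)\le\mu(0)\sum_{j<d}\binom sj(b+1)^j$. Thus
\[
F(T)\df\sum_{s<T}\mu(s)\le C\varepsilon\sum_{j=1}^d\frac{((b+1)T)^j}{j!}.
\]
For $1\le j\le d$ we have $\varepsilon=e^{-k}(ex)^k\le e^{-k}(e^2x)^j$. If $k=d$, this follows from $ex\le1$. If $k<d$, it follows from $ex\le1\le e^2x$. Hence $F(T)\le Ce^{-k}(e^{e^2(b+1)xT}-1)$. For a sufficiently small constant $c_0\le1/4$,
\begin{equation}\label{eq:tiny}
F(T)\le\tfrac18e^{-k/2}\qquad\text{for all integers }0\le T\le T_*\df c_0k/x.
\end{equation}
Let $M$ be the least integer with $F(M)\ge1/2$. Then $M>T_*$. For small $\varepsilon_0$ we have $M\ge2$, so the mean is at least $(M-1)/2\ge M/4$. This proves the lower bound when $R=\infty$ or $c_0k<1$.

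In the remaining case put $m=\lfloor c_0k\rfloor$, $h=\lfloor T_*/m\rfloor\ge1$, and $q=\lceil M/h\rceil$. Let $\mathsf T_j$ be the Chebyshev polynomials, and let $S_q$ be a sum of $q$ independent uniform signs. Since $y^q=\E\,\mathsf T_{|S_q|}(y)$, Hoeffding's inequality shows that
\[
\E\big[\mathsf T_{|S_q|}(y)\,\mathbb I\{|S_q|\le m\}\big]
\]
approximates $y^q$ on $[-1,1]$ within $2e^{-m^2/(2q)}$. This polynomial has degree at most $m$. By the Chebyshev recurrence, its coefficients have $\ell^1$ norm at most $(1+\sqrt2)^m\le e^m$.

Now $F(jh)$ is a fixed linear combination of the $j$th powers of $1,z_1^h,\dots,z_{d'}^h$, with coefficients of $\ell^1$ norm at most $1+R$. Applying the approximation at these points and using \eqref{eq:tiny}, we obtain
\[
\tfrac12\le F(qh)\le\tfrac18e^{m-k/2}+2(1+R)e^{-m^2/(2q)}.
\]
Hence $q\ge cm^2/\ln R$, and $M\ge hq/2\ge cT_*m/\ln R\ge ck^2/(x\ln R)$. Together with $M>T_*$, this proves the lower bound.

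\emph{Upper bound.} Put $u=\lambda/a_->1$, $\kappa=(a_+-a_-)/a_-$, and $\ell=(k\wedge\ln R)/\pi$. For a small constant $0<c_1<1-\lambda/a_+$ and $0\le i<k$, define
\[
z_i=1-c_1x\,\frac{i^2+\ell^2}{k^2+\ell^2},\qquad
p_i=\frac{u-z_i}{\kappa z_i}\in(0,1),\qquad
L_i=\prod_{j\ne i}\frac{1-z_j}{z_i-z_j}.
\]
Base policy $i$ takes $a_+$ with probability $p_i$ and $a_-$ otherwise, so its ratio is $z_i$. Its weight is
\[
\theta_i=\bar p\,L_i/p_i,\qquad 1/\bar p=\sum_jL_j/p_j.
\]

We first check the radius. The $L_i$ are the Lagrange weights for evaluation at $1$. Therefore $\sum_jL_j=1$ and, for each $i$,
\[
\sum_j\frac{L_j}{u-z_j}=\frac1{u-1}\Big(1-\prod_j\frac{1-z_j}{u-z_j}\Big)\ge\frac1{u-z_i}.
\]
Since $1/p_i=\kappa(u/(u-z_i)-1)$, this gives $0<\bar p\le p_i$, and so $|\theta_i|\le|L_i|$. Extending the product $|L_i|=\prod_{j\ne i}(j^2+\ell^2)/|j^2-i^2|$ to all $j\ge0$, $j\ne i$, can only increase it. Euler's products give
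\[
\prod_{j\ge1}\Big(1+\frac{\ell^2}{j^2}\Big)=\frac{\sinh\pi\ell}{\pi\ell},
\qquad \prod_{j\ge1,\,j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac12\quad(i\ge1).
\]
It follows that
\[
\|\theta\|_1\le\frac{\sinh\pi\ell}{\pi\ell}\Big(1+2\sum_{i\ge1}\frac{\ell^2}{i^2+\ell^2}\Big)=\cosh\pi\ell\le R.
\]

Next we check nonnegativity. Let $X=k-1+\sum_iX_i$, where the $X_i$ are independent with laws $(1-z_i)z_i^s$. Partial fractions of its generating function give
\[
\xi_{a_+}(s)=\bar p\sum_iL_i(1-z_i)z_i^s=\bar p\,\Prob(X=s)\ge0.
\]
Equation \eqref{eq:flow} reads $u\mu(s)=\mu(s+1)+\kappa\xi_{a_+}(s+1)$. Since $\mu$ is bounded,
\begin{equation}\label{eq:mu}
\mu(s)=\kappa\sum_{t\ge1}u^{-t}\xi_{a_+}(s+t).
\end{equation}
The geometric summand $X_0$ ensures $\xi_{a_+}(s+1)\ge z_0\xi_{a_+}(s)\ge(\lambda/a_+)\xi_{a_+}(s)$. As $\kappa\sum_{t\ge1}(a_-/a_+)^t=1$, equation \eqref{eq:mu} gives $\xi_{a_-}=\mu-\xi_{a_+}\ge0$. The mixture is feasible.

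Finally, \eqref{eq:mu} gives
\[
\mu(0)\le\kappa\,\E u^{-X}=\kappa u\prod_i\frac{1-z_i}{u-z_i}\le\kappa u\Big(\frac{c_1}{u-1}\Big)^k\varepsilon.
\]
By the equality case of \eqref{eq:excess}, the excess service cost is at most $\beta a_+\mu(0)$. This is at most $\varepsilon$ when $c_1$ is small. Also $\sum_ss^2\mu(s)\le\kappa\,\E X^2/(u-1)$, and Minkowski's inequality gives
\[
(\E X^2)^{1/2}\le\sum_i\frac{\sqrt2}{1-z_i}\le\frac{\sqrt2(k^2+\ell^2)}{c_1x}\Big(\frac1{\ell^2}+\frac\pi{2\ell}\Big)\le\frac{Ck^2}{\ell x}.
\]
This is the required bound. \qed

\section{Concluding Remarks}\label{sec:end}

Signed mixtures of static policies behave very differently in the two models. For one queue, a few base policies recover the optimal order of delay. For several queues, the ALP converges to the optimal cost, but it needs exponentially many base policies, although an optimal policy is easy to describe. This obstruction lies in the feasible set, so it applies to any method of solving the ALP.

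Our lower bounds concern infinite buffers, static base policies, and feasible weights. The method of \cite{BVRX} also assigns a policy to infeasible weights, by discarding the negative part of the measure. Our bounds do not cover such policies, and it would be interesting to know whether weights far from feasibility can do better. It also remains to determine how much state dependence in the base policies removes the exponential cost.

\appendix
\section{}

\subsection{Proof of Lemma \ref{lem:matsaev}}
Let $Q=X+\ii Y$ be strictly upper triangular, with $X$ and $Y$ Hermitian. We claim that $\|Y\|_{S_p}\le(p-1)\|X\|_{S_p}$ for $p=2,4,8,\dots$. For $p=2$ this follows from $\tr Q^2=0$. Suppose that it holds for $p$, and apply it to
\[
\ii Q^2=-(XY+YX)+\ii(X^2-Y^2).
\]
H\"older's inequality gives
\[
\|Y\|_{S_{2p}}^2\le\|X\|_{S_{2p}}^2+2(p-1)\|X\|_{S_{2p}}\|Y\|_{S_{2p}},
\]
which implies the claim for $2p$.

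Now write $A=D+Q$ in Schur form. The diagonal matrix $D$ is real, so it is also the diagonal of $\re A$. Thus $\|D\|\le\|\re A\|$ and $\|\re Q\|\le2\|\re A\|$. The claim gives $\|A\|_{S_p}\le(1+2p)d^{1/p}\|\re A\|$. \qed

\subsection{Proof of Lemma \ref{lem:bump}}
Let $h_0(y)=\prod_j\cos(\pi y_j/2)$ on $[-1,1]^n$ and zero elsewhere, so that $\|h_0\|_2=1$. Its unitary Fourier transform satisfies $\int\omega_j^2|\widehat h_0|^2=\pi^2/4$. Hence $\int\|\omega\|_1|\widehat h_0|^2\le2n$, and at least half of the mass of $|\widehat h_0|^2$ lies in $\{\|\omega\|_1\le4n\}$. Let $\mathsf M$ be the Fourier multiplier with symbol
\[
0\vee\big(1\wedge(2-\|\omega\|_1/(4n))\big),
\]
and put $h=\mathsf Mh_0$. Then $1/2\le\|h\|_2^2\le1$, and $G=|h|^2/\|h\|_2^2$ has the required Fourier support.

The symbol is $1/(4n)$-Lipschitz in each coordinate. The commutators of $\mathsf M$ with multiplication by $y_j$ and by $e^{\ii ty_j}$ therefore have norms at most $1/(4n)$ and $|t|/(4n)$, respectively. Fix $\chi\in C_c^\infty(\real)$ with $\chi(t)=t$ on $[-1,1]$, and set $\varphi(t)=t-\chi(t)$. By Fourier inversion of $\chi$, the commutator of $\mathsf M$ with $\varphi(y_j)$ has norm at most $C/n$. Since $\varphi(y_j)h_0=0$, we get $\|\varphi(y_j)h\|_2\le C/n$. Thus
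\[
\int\|y\|_\infty G\le\|\chi\|_\infty+2\sum_{j=1}^n\|\varphi(y_j)h\|_2\,\|h\|_2\le C,
\]
as required. \qed

\subsection{Proof of Lemma \ref{lem:extra}}
The case $\omega=0$ is trivial. Otherwise let $b=\|\omega\|_1/(2N)\le B$, and let $\omega^+,\omega^-\ge0$ be the positive and negative parts of $\omega$. Define
\[
\delta(\alpha,\beta)=(1-\alpha-\beta)\one+\alpha\,\omega^+/b+\beta\,\omega^-/b.
\]
Its coordinates sum to $N$, and $\delta(\ii b,-\ii b)=\one+\ii\omega$. Suppose that $\alpha$ and $\beta$ lie in the strip $\{-1/(4N)<\re\alpha<1/4\}$. Since $|\omega_j|/b\le N$, we have $\re\delta(\alpha,\beta)\in\mathcal D_0$. Hence $|e^{-\delta(\alpha,\beta)\cdot x}|\le\mathsf e(x)$.

The function
\[
\alpha\mapsto\tan\Big(\frac{\pi(4N\alpha+1)}{2(N+1)}-\frac\pi4\Big)
\]
maps this strip conformally onto the unit disc, and maps its real segment onto $(-1,1)$. Recall that
\[
1-|\tan(u+\ii v)|^2=\frac{2\cos2u}{\cosh2v+\cos2u}.
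\]
At $\alpha=\pm\ii b$ we have $\cos2u=\sin(\pi/(N+1))$ and $|v|\le2\pi B$. The images of $\pm\ii b$ therefore have modulus at most $1-4\sigma$, where $\sigma=e^{-CB}/N$.

Let $m=\lceil\sigma^{-1}\ln(1/(\sigma\tau))\rceil$, and interpolate at the real nodes $l\sigma/m$, $1\le l\le m$. For a holomorphic function bounded by one on the disc, Hermite's remainder formula bounds the error at any point with $|\zeta|\le1-4\sigma$ by
\[
\frac1{4\sigma}\Big(\frac{1-3\sigma}{1-\sigma}\Big)^m\le\frac{e^{-2\sigma m}}{4\sigma}\le\frac\tau3.
\]
Each Lagrange weight at such a point has modulus at most $(m/\sigma)^m\le m^{2m}$.

Apply this interpolation to $e^{-\delta(\alpha,\beta)\cdot x}$ in both disc variables, and evaluate at the images of $\ii b$ and $-\ii b$. The error is at most $(2\tau/3+\tau^2/9)\,\mathsf e(x)\le\tau\,\mathsf e(x)$. The $m^2$ nodes correspond to real pairs $(\alpha,\beta)$, and hence to points of $\mathcal D_0$. Their weights do not depend on $x$ and have modulus at most $m^{4m}$. \qed

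\end{document}
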